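\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{sassumption}{Assumption}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\thesassumption}{S.\arabic{sassumption}}

\def\eps{\varepsilon}
\def\Ind{\mathbb{I}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\V{\mathbb{V}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Ncal{\mathcal{N}}
\def\Mcal{\mathcal{M}}
\def\Hcal{\mathcal{H}}
\def\Gcal{\mathcal{G}}
\def\Scal{\mathcal{S}}
\def\Ecal{\mathcal{E}}
\def\Fcal{\mathcal{F}}
\def\Bcal{\mathcal{B}}
\def\xv{\mathbf x}
\def\yv{\mathbf y}
\def\Xv{\mathbf X}
\def\EX{\E_{\Xv}}

\title[Local Causal Effects in Any Dimension]{Local Causal Effects in Any Dimension: Matching for the Average Causal Derivative Effect without Bias Correction}
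\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average causal derivative effect (ACDE) measures how the mean potential outcome responds to a small change in a continuous exposure. Bong and Lee (2023) estimated it by matching each individual to one neighbor on either side of the target exposure level. Their central limit theorem is centered at the ACDE only when the covariate is scalar. We show that the matching biases on the two sides cancel. If the generalized propensity score is Lipschitz in the exposure, the unmodified estimator with a suitable caliper is consistent and asymptotically normal about the ACDE in every fixed dimension $d$. The covariates may have any distribution on a bounded set, and the score need not be continuous in them. We find the exact order of the worst-case bias, construct a variance estimator, and give a necessary and sufficient condition for the Wald interval to be uniformly valid. When the outcome regression has smoothness $s$ in the exposure, a polynomial version of the method attains the one-dimensional rate $N^{-(s-1)/(2s+1)}$ once the covariate smoothness reaches $d(s-1)/(2s)$. For $s=2$ this is $d/4$, half the smoothness that makes the existing bias bounds for matching negligible. A minimax lower bound shows that the threshold is sharp in the model we study.
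\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Many exposures in observational studies are continuous, and a natural question is what would happen if everyone's exposure were moved slightly away from a given level. The answer is the slope of the exposure-response function at that level, called the average causal derivative effect (ACDE). Inference on it faces two difficulties. Of $N$ individuals, only about $N\eta$ have an exposure within a caliper $\eta$ of the target, and confounding must be removed using these alone. Moreover, any bias that remains is divided by $\eta$ when a slope is formed.

Most methods adjust for confounding through the generalized propensity score (GPS) of Hirano and Imbens (2004). Doubly robust estimators of the exposure-response function (Kennedy et al., 2017) have been extended to its derivative by Colangelo and Lee (2020), Zhang and Chen (2025) and Zeng et al.\ (2025), and Ai et al.\ (2026) use balancing weights. The doubly robust limit theorems require the product of the errors in the estimated GPS and the estimated outcome regression to be $o_p\{(N\eta)^{-1/2}\}$; see Zhang and Chen (2025, Theorem 1). In a nonparametric model this cannot be guaranteed when the GPS is an arbitrary function of the covariates. Higher-order estimators of the exposure-response function (Bonvini and Kennedy, 2022; Zhang et al., 2026) have a smaller remainder. It is of order $(N\eta)^{-(s_1+s_2)/d}$ when the two nuisance functions have smoothness $s_1$ and $s_2$ in the $d$ covariates, so it is negligible when $s_1+s_2>d/2$.

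Matching needs no estimate of the GPS, but its theory meets the same threshold. Nearest neighbor matching has a bias that is in general not negligible with several continuous covariates (Abadie and Imbens, 2006). The bias can be removed by a fitted regression (Abadie and Imbens, 2011; Lin et al., 2023), or by polynomial matching when the smoothness exceeds $d/2$ (Holzmann and Meister, 2024). Viel et al.\ (2025) and Jin (2026) study when uncorrected matching suffices in two-sample problems. For continuous exposures, Wu et al.\ (2018) estimated the exposure-response function by matching, and Bong and Lee (2023) introduced a matching estimator of the ACDE. Bong and Lee bounded its matching bias by $\eta^{-1}(N\eta)^{-1/d}$. Their Theorem 5 gives asymptotic normality after unknown bias terms are subtracted, and their Corollary 1 drops these terms when $d=1$.

In this paper we remove the restriction on the dimension. Reflecting every exposure about the target level exchanges the left and right matches. This reverses the sign of the leading bias term, while it hardly changes the law of the data near a given individual. The leading term therefore has a very small mean, and its fluctuation is negligible after averaging. This leads to three results.
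\begin{enumerate}
\item If the GPS is Lipschitz in the exposure, the estimator of Bong and Lee is asymptotically normal about the ACDE for every $d$, without bias correction (Theorem~\ref{thm3} and Corollary~\ref{cor1}). It is consistent exactly when $N\eta^3\to\infty$, even if no function in the model is continuous in the covariates (Theorem~\ref{thm2}).
\item The order of the bias and the condition on the caliper are exact (Theorems~\ref{thm1} and~\ref{thm4}). In particular, we determine how much regularity of the GPS is needed in each dimension.
\item A polynomial matching rule extends the cancellation to all orders of smoothness. It attains the rate of one-dimensional derivative estimation with covariate smoothness below $d/2$, and we prove a corresponding minimax lower bound (Corollary~\ref{cor2} and Theorem~\ref{thm5}).
\end{enumerate}
To our knowledge, this cancellation has not been used in the analysis of matching. The closest idea we know is due to Noack et al.\ (2021). They show that regression discontinuity estimators are insensitive to errors in a covariate adjustment because the covariate distribution varies smoothly through the cutoff. Polynomial matching follows Holzmann and Meister (2024), although we use a stopping rule in place of a fixed number of neighbors. The geometric lemma is classical (Stone, 1977; Biau and Devroye, 2015). The lower bound combines cell-wise mixtures (Robins et al., 2009) with moment matching (Lepski et al., 1999), a method that Aronow and Lopatto (2026) apply to variance estimation under a rough design.

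Section~\ref{sec2} sets out the notation and assumptions. Section~\ref{sec3} describes the matching rules and the variance estimator. Section~\ref{sec4} states the asymptotic results and their sharpness, and Section~\ref{sec5} concludes. All proofs are in the supplementary materials.

\section{Notation and Causal Framework}\label{sec2}
We observe independent and identically distributed $(Y_i,Z_i,\Xv_i)$, $i=1,\dots,N$, where $Y_i$ is the outcome and $Z_i$ the exposure. The covariate $\Xv_i$ lies in a compact convex set $\X\subset\R^d$ with nonempty interior. Unless stated otherwise, its distribution is arbitrary and may have atoms. After an affine change of scale, the target level is $z_0=0$ and the exposure range contains $[-1,1]$. Write $e(z,\xv)$ for the GPS, that is, the conditional density of $Z_i$ given $\Xv_i=\xv$. Let $\mu(z,\xv)$ and $\sigma^2(z,\xv)$ be the conditional mean and variance of $Y_i$, and let $\eps_i=Y_i-\mu(Z_i,\Xv_i)$. A prime denotes differentiation in $z$.

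The ACDE is $\E[Y_i'(0)]$, where $Y_i(z)$ is the potential outcome. Under the consistency, unconfoundedness, overlap and differentiability assumptions of Bong and Lee (2023, Assumptions 1--4), it equals
\[
\delta=\E[\mu'(0,\Xv_i)].
\]
We take this as the estimand. The following conditions are imposed for all $|z|\le1$ and $\xv\in\X$.

\begin{assumption}[Overlap]\label{ass1}
There are constants $0<\zeta<L$ with $\zeta\le e(z,\xv)\le L$.
\end{assumption}

\begin{assumption}[Reflection]\label{ass2}
For some $\gamma\in[0,1]$, $|e(z,\xv)-e(-z,\xv)|\le L|z|^\gamma$.
\end{assumption}

For $\gamma=0$, Assumption~\ref{ass2} follows from Assumption~\ref{ass1}. It holds with $\gamma=1$ whenever the GPS is uniformly Lipschitz in $z$. Neither assumption asks for continuity in $\xv$.

For $a>0$, let $\Hcal^a$ be the class of functions whose derivatives of order at most $k=\lceil a\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(a-k)$-H\"older with constant $L$.

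\begin{assumption}[Smoothness]\label{ass3}
For some $\alpha,\beta>0$ and $s>1$, we have $\mu(0,\cdot)\in\Hcal^\alpha$, $\mu'(z,\cdot)\in\Hcal^\beta$ and $\mu'(\cdot,\xv)\in\Hcal^{s-1}$.
\end{assumption}

Thus $\alpha$ is the covariate smoothness of the baseline outcome, $\beta$ is that of the effect, and $s$ is the smoothness in the exposure. Bong and Lee assume that $\mu$ is Lipschitz in $\xv$ and that $\mu'$ and $\mu''$ are bounded. A difference quotient with step $h\le 1$ then gives $|\mu'(z,\xv)-\mu'(z,\yv)|\le C(\|\xv-\yv\|/h+h)$, and we may optimize over $h$. Their setting, with a bounded GPS, is therefore contained in the case
\begin{equation}\label{eq:BL}
(\alpha,\beta,\gamma,s)=(1,\tfrac12,0,2).
\end{equation}

\section{Matching Framework}\label{sec3}

\subsection{Matching Algorithm}\label{sec3.1}\hfill\break
For each $i$, list all individuals $j$ by increasing Euclidean distance $\|\Xv_j-\Xv_i\|$, breaking ties by increasing $(j-i)\bmod N$. Let $i[b]$ be the $b$th individual in the list and $r_{ij}$ the rank of $j$. Let $I_j=\Ind(|Z_j|\le\eta)$ indicate that $j$ is inside the caliper.

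Let $\Pi_{p,q}$ be the space of polynomials $P(z,\xv)$ of degree at most $p\ge1$ in $z$ and total degree at most $q\ge0$ in $\xv$. A matching rule reads down the list of $i$ and stops at a rank $T_i$. It then places weights $a_{ij}$ on the individuals with $I_j=1$ and $r_{ij}\le T_i$, in such a way that
\begin{equation}\label{eq:W}
\sum_j a_{ij}P(Z_j,\Xv_j)=P'(0,\Xv_i)\quad\text{for all }P\in\Pi_{p,q},
\qquad \sum_j|a_{ij}|\le A/\eta .
\end{equation}
We consider two rules.

\emph{Pair rule.} Fix $\kappa\in(0,1)$. Let $i_1$ and $i_2$ be the first individuals in the list whose exposures lie in the windows $[-\eta,-\kappa\eta]$ and $[\kappa\eta,\eta]$, respectively. Stop when both are found, and set $a_{ii_2}=-a_{ii_1}=1/(Z_{i_2}-Z_{i_1})$. This satisfies \eqref{eq:W} with $(p,q)=(1,0)$ and $A=1/\kappa$.

\emph{Polynomial rule.} Stop at the first rank at which \eqref{eq:W} has a solution, and take the solution of least Euclidean norm. Here $A$ is any fixed number at least as large as the constant $A_0(p,q,\X)$ constructed in the proof of Lemma~\ref{lem2}.

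If a rule never stops, we set $T_i=\infty$ and $a_{ij}=0$ for all $j$. Let $\Scal$ be a simple random sample of $n\le N$ indices, drawn independently of the data. The estimator is
\[
\hat\delta=\frac1n\sum_{i\in\Scal}\sum_{j=1}^Na_{ij}Y_j=\sum_{j=1}^Nw_jY_j,
\qquad w_j=\frac1n\sum_{i\in\Scal}a_{ij}.
\]
The pair rule with $n=N$ is the estimator of Bong and Lee (2023). Taking $n<N$ raises the variance and leaves the bias unchanged, because matches are still drawn from the full sample. It plays the role of undersmoothing. The same mechanism makes the bias negligible in Abadie and Imbens (2006) when controls greatly outnumber the treated. The effective sample size is
\[
m=\min(n,N\eta).
\]

\subsection{Variance Estimation}\label{sec3.2}\hfill\break
Partition $\X$ by a cubic grid of mesh $m^{-1/(2d)}$. Let $\bar Y_j$ be the average of the outcomes $Y_k$ in the cell containing $\Xv_j$, weighted by $w_k^2$. Define
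\[
\hat V=\sum_{j:w_j\neq0}w_j^2(Y_j-\bar Y_j)^2 .
\]
For a standard normal quantile $t>0$, the Wald interval is $\hat\delta\pm t\hat V^{1/2}$. Computing it requires no estimate of the GPS and no sample splitting.

\section{Asymptotic Properties of the Matching Estimator}\label{sec4}
We call the pair rule \emph{admissible} if $\alpha,\beta\le1$ and $s\le2+\gamma$. We call the polynomial rule admissible if $\alpha,\beta\le q+1$ and $s\le p+1$. Throughout, $\eta\to0$ and $m\to\infty$; if $q\ge1$ we also take $\eta\le(\log N)^{-2}$.

Let $\Mcal$ be the set of distributions satisfying Assumptions~\ref{ass1}--\ref{ass3} and \ref{assS} with fixed constants. Assumption~\ref{assS} is a moment condition on $\eps_i$. When $q\geq1$, and only then, it also asks for a covariate density bounded above and below.

\subsection{Asymptotic Properties}\label{sec4.1}\hfill\break
Write $\EX$ for expectation given $\Xv_1,\dots,\Xv_N$. Let $\bar\delta=N^{-1}\sum_i\mu'(0,\Xv_i)$ and $D=\sum_jw_j\mu(Z_j,\Xv_j)$. Then
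\begin{equation}\label{eq:dec}
\hat\delta-\delta=(\bar\delta-\delta)+\Ecal+\Fcal+\Bcal,
\qquad \Ecal=\sum_jw_j\eps_j,\quad \Fcal=D-\EX D,\quad \Bcal=\EX D-\bar\delta .
\end{equation}
Bong and Lee bound $\Fcal+\Bcal$ by taking absolute values match by match. We first average over the exposures, which reveals the cancellation in $\Bcal$, and we treat the fluctuation $\Fcal$ separately. The resulting order is
\begin{equation}\label{eq:BN}
B_N=\eta^{s-1}+(N\eta)^{-\beta/d}+\eta^{\gamma-1}(N\eta)^{-\alpha/d}.
\end{equation}

\begin{theorem}[The Order of Bias]\label{thm1}
For an admissible rule and all large $N$, uniformly over $\Mcal$,
\[
|\E\hat\delta-\delta|\le CB_N,\qquad \E(\hat\delta-\delta)^2\le C\Big(B_N^2+\frac1{m\eta^2}\Big).
\]
\end{theorem}

When $\gamma=1$, the matching discrepancy $(N\eta)^{-1/d}$ is no longer divided by $\eta$. The bias bound of Bong and Lee tends to zero only if $N\eta^{d+1}\to\infty$. The next theorem shows that, for $\gamma=1$, neither the dimension nor the covariate smoothness matters for consistency.

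\begin{theorem}[Consistency]\label{thm2}
Use the pair rule with $n=N$. Suppose that Assumption~\ref{ass1}, Assumption~\ref{ass2} with $\gamma=1$, and Assumption~\ref{assS}(a) hold. Suppose also that $\mu$, $\mu'$ and $\mu''$ are bounded and measurable. Then $\hat\delta\xrightarrow{p}\delta$ if and only if $N\eta^3\to\infty$.
\end{theorem}

Our main result is a studentized limit theorem centered at the ACDE itself.

\begin{theorem}[Asymptotic Normality]\label{thm3}
Use an admissible rule. Uniformly over $\Mcal$, both $m\eta^2\hat V$ and its reciprocal are $O_p(1)$. If
\begin{equation}\label{eq:cond}
m\eta^2B_N^2\to0,
\end{equation}
then, uniformly over $\Mcal$,
\[
\hat V^{-1/2}(\hat\delta-\delta)\xrightarrow{d}\Ncal(0,1).
\]
\end{theorem}

\begin{corollary}[Asymptotic Normality in Every Dimension]\label{cor1}
Use an admissible rule with $n=N$. A caliper sequence satisfying both $N\eta^3\to\infty$ and \eqref{eq:cond} exists if and only if
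\begin{equation}\label{eq:thr}
d(1-\gamma)<2\alpha .
\end{equation}
In particular, such a sequence exists for every $d$ when $\gamma=1$. In that case $\eta=N^{-\tau}$ may be used whenever
\[
\max\Big\{\frac1{2s+1},\ \frac{d-2\beta_0}{3d-2\beta_0}\Big\}<\tau<\frac13,\qquad \beta_0=\min(\alpha,\beta,d/2).
\]
\end{corollary}

Suppose that we add to the assumptions of Bong and Lee only that the GPS is Lipschitz in $z$. Then their Corollary 1 holds in every dimension for $\max\{1/5,(d-1)/(3d-1)\}<\tau<1/3$. For $d\ge3$, their bound on the matching bias diverges throughout this range.

\subsection{Sharpness and Optimal Rates}\label{sec4.2}\hfill\break
For the lower bounds we take $\X=[0,1]^d$, $\zeta\le1/4$ and $L\ge8$.

\begin{theorem}[Sharpness]\label{thm4}
Suppose that the pair rule is admissible and $N\eta^3\to\infty$. Then, for some $c>0$ and all large $N$,
\[
\sup_{\Mcal}|\E\hat\delta-\delta|\ge cB_N .
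\]
The coverage of the Wald interval converges to its nominal level uniformly over $\Mcal$ if and only if \eqref{eq:cond} holds. Both statements remain true on the submodel in which $\Xv_i$ is uniform and the GPS is $\gamma$-H\"older in $z$.
\end{theorem}

Hence \eqref{eq:thr} is exactly the condition under which the original estimator gives shrinking and uniformly valid Wald intervals. In the case \eqref{eq:BL} it reads $d<2$, so some assumption on the GPS is needed to go beyond a scalar covariate with $n=N$. Allowing $n<N$ removes this obstacle as well. Define
\[
\Theta=\max\Big\{2s,\ \frac{d(s-1)}{\beta},\ \frac{d(s-\gamma)}{\alpha}\Big\},\qquad \rho_N=N^{-(s-1)/(1+\Theta)} .
\]

\begin{corollary}[Rates of Estimation and Inference]\label{cor2}
Use an admissible rule with $\eta=N^{-1/(1+\Theta)}$.
\begin{enumerate}
\item[(a)] If $n=N$, then $\sup_\Mcal\E(\hat\delta-\delta)^2\le C\rho_N^2$.
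\item[(b)] Let $t_N\to\infty$ with $t_N\le\log N$, and take $n=\lceil\eta^{-2s}/t_N^2\rceil$. Then $\hat V^{-1/2}(\hat\delta-\delta)\xrightarrow{d}\Ncal(0,1)$ and $\hat V^{1/2}=O_p(t_N\rho_N)$, uniformly over $\Mcal$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Minimax Lower Bound]\label{thm5}
There are $c,C>0$ such that, for all large $N$, every estimator $\tilde\delta$ satisfies
\[
\sup_\Mcal\E|\tilde\delta-\delta|\ge c\max\Big\{N^{-\frac{s-1}{2s+1}},\ N^{-\frac{s-1}{1+d(s-1)/\beta}}\,e^{-C\sqrt{\log N}}\Big\}.
\]
\end{theorem}

If $\Theta=2s$, then $\rho_N$ is the minimax rate. It is the rate of Stone (1980) for a regression derivative without covariates. If $\Theta=d(s-1)/\beta$, then $\rho_N$ is minimax up to a factor $N^{o(1)}$. One of these two cases occurs whenever $\beta(s-\gamma)\le\alpha(s-1)$, which covers the following three settings.

First, in the setting \eqref{eq:BL} of Bong and Lee, $\rho_N=N^{-1/\max(5,2d+1)}$. Corollary~\ref{cor2}(b) gives a centered limit theorem with this optimal exponent in every dimension, with no continuity of the GPS.

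Second, let $\alpha=\beta=\gamma=1$. The unmodified pair estimator then attains $N^{-1/\max(5,d+1)}$ for $s=2$ and $N^{-2/\max(7,2d+1)}$ for $s=3$. The best rate that follows from the bounds of Bong and Lee is $N^{-1/\max(5,2d+1)}$. For $s=3$ and $d\geq3$ the exponent is doubled.

Third, let $\gamma=1$ and $\alpha\ge\beta$. The one-dimensional rate is then attainable over $\Mcal$ if and only if
\[
\beta\ \ge\ \frac d2\cdot\frac{s-1}{s},
\]
and polynomial matching attains it. This threshold lies strictly below $d/2$, although the GPS has no smoothness in the covariates.

\section{Conclusion}\label{sec5}
For a derivative effect, the left and right matches are drawn from almost the same population, so their errors cancel on average. As a result, pair matching supports centered Gaussian inference in every fixed dimension. We have determined the calipers for which it does so, and shown that a polynomial version attains the minimax exponent over a wide range of smoothness classes.

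The intervals still shrink slowly when $d$ is large, and Theorem~\ref{thm5} shows that slow rates are unavoidable. Three questions remain open. We do not claim optimality when $d(s-\gamma)/\alpha$ is strictly the largest term in $\Theta$. Next, the scores behind the second bound of Theorem~\ref{thm5} are even in $z$ but not uniformly Lipschitz. On the Lipschitz submodel all our upper bounds and the first lower bound remain valid, but the second lower bound that we obtain is only $N^{-\beta/d}e^{-C\sqrt{\log N}}$. Finally, our results concern deterministic calipers and do not cover data-driven choices.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74:235--267.

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{J. Bus. Econom. Statist.}, 29:1--11.

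Ai, C., Huang, W., and Zhang, Z. (2026). Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.

Bong, S. and Lee, K. (2023). Local causal effects with continuous exposures: A matching estimator for the average causal derivative effect. arXiv:2311.18532.

Bonvini, M. and Kennedy, E. H. (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Colangelo, K. and Lee, Y.-Y. (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

Hirano, K. and Imbens, G. W. (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, 73--84. Wiley.

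Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Stat. Soc. B}, 79:1229--1245.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253.

Lin, Z., Ding, P., and Han, F. (2023). Estimation based on nearest neighbor matching: From density ratio to average treatment effect. \emph{Econometrica}, 91:2187--2217.

Noack, C., Olma, T., and Rothe, C. (2021). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942.

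Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.}, 3:1305--1321.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.}, 5:595--620.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.}, 8:1348--1360.

Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: Geometry of the domain and higher-order regularity. arXiv:2504.21633.

Wu, X., Mealli, F., Kioumourtzoglou, M.-A., Dominici, F., and Braun, D. (2018). Matching on generalized propensity scores with continuous exposures. arXiv:1812.06575.

Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H., and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

Zhang, Y. and Chen, Y.-C. (2025). Doubly robust inference on causal derivative effects for continuous treatments. arXiv:2501.06969.

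Zhang, Y., Liu, L., and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\par\endgroup

\section*{Supplementary Materials}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\section{Assumptions and Proofs}

\subsection{Regularity Assumptions}

\begin{sassumption}[Regularity Conditions]\label{assS}
(a) For some $\nu\in(0,1]$ and all $|z|\le1$ and $\xv\in\X$, we have $\sigma^2(z,\xv)\ge\zeta$ and $\E[|\eps_i|^{2+\nu}\mid Z_i=z,\Xv_i=\xv]\le L$.

(b) If the rule has $q\ge1$, then $\Xv_i$ has a density with values in $[\zeta,L]$ on $\X$.
\end{sassumption}

Below, $N$ is large, and $c,C>0$ are constants that may change from line to line. They depend only on $\X$ and on the constants of the model and the rule. All $O_p$ and $o_p$ statements made under $\Mcal$ are uniform over $\Mcal$.

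We use three classical inequalities. Let $\xi_j$ be independent and centered.
\begin{itemize}
\item Berry--Esseen: if $\sum_j\E\xi_j^2=1$, the distribution function of $\sum_j\xi_j$ is uniformly within $C\sum_j\E|\xi_j|^{2+\nu}$ of the standard normal distribution function $\Phi$.
\item von Bahr--Esseen: $\E|\sum_j\xi_j|^r\le2\sum_j\E|\xi_j|^r$ for $1\le r\le2$.
\item Efron--Stein: a function $F$ of independent variables satisfies $\V[F]\le\frac12\sum_j\E(F-F^{(j)})^2$, where $F^{(j)}$ is computed after resampling the $j$th variable.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm1}}\hfill\break
Let $R_i(b)=\|\Xv_{i[b]}-\Xv_i\|$. We begin with two deterministic facts.

\begin{lemma}[Matching Discrepancy]\label{lem1}
For every configuration of covariates in $\X$, every $j$ and every $1\le b\le N$,
\[
\text{(a)}\ \ \#\{i:r_{ij}\le b\}\le Cb,\qquad\qquad \text{(b)}\ \ \sum_iR_i(b)^d\le Cb .
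\]
Moreover, for each fixed $c>0$, all row and column sums of the matrix $(e^{-c\eta r_{ij}})$ are at most $C/\eta$.
\end{lemma}

\begin{proof}
(a) Cover $\R^d\setminus\{\Xv_j\}$ by a bounded number of cones with vertex $\Xv_j$, in each of which all angles are less than $\pi/3$. Among the individuals of one cone that satisfy $r_{ij}\le b$, let $i$ be farthest from $\Xv_j$. Each of these individuals is strictly closer to $\Xv_i$ than $\Xv_j$ is, so there are at most $b$ of them. Among the individuals with $\Xv_i=\Xv_j$ and $r_{ij}\le b$, let $i$ maximize $(j-i)\bmod N$. Any other such individual $l$ has $(l-i)\bmod N\le(j-i)\bmod N$, and hence $r_{il}\le b$. So there are again at most $b$.

(b) Consider the open balls with centers $\Xv_i$ and radii $R_i(b)/2$. Suppose a point lies in $k$ of them, and let $i$ have the largest radius among these. All $k$ centers are at distance less than $R_i(b)$ from $\Xv_i$, so $k<b$. The balls lie in a fixed bounded set, and comparing volumes gives (b).

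The row sums are geometric series. By (a), a column sum is at most $\sum_{k\ge1}e^{-c(k-1)}Ck/\eta$.
\end{proof}

\begin{lemma}[Length of the Search]\label{lem2}
There is an event $\Omega$, determined by the covariates, with the following properties. If $q=0$ it is the whole sample space. If $q\ge1$, then $\Prob(\Omega^c)$ tends to zero faster than every power of $1/N$. On $\Omega$:
\begin{enumerate}
\item[(a)] Given the covariates and the values of at most two specified exposures, the event $\{T_i\ge b\}$ has probability at most $Ce^{-c\eta b}$, for $1\le b\le N+1$.
\item[(b)] $N^{-1}\sum_iR_i(b)^a\le C\{(b+1/\eta)/N\}^{a/d}$ for $0<a\le q+1$ and $1\le b\le N$.
\end{enumerate}
In addition, $\Prob(T_i=\infty\text{ for some }i)\le Ce^{-cN\eta}$.
\end{lemma}

\begin{proof}
Given the covariates, the exposures are independent. Each falls in a given window of the pair rule with probability at least $\zeta(1-\kappa)\eta$. This proves (a) and the last claim for the pair rule. If $q=0$, then (b) follows from Lemma~\ref{lem1}(b) and Jensen's inequality.

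For the polynomial rule, let $M=\dim\Pi_{p,q}$. Choose $M$ interior points of $[-1,1]\times\X$ at which evaluation is an isomorphism from $\Pi_{p,q}$ to $\R^M$. By continuity of matrix inversion, these points have neighborhoods $W_k\times O_k\subset[-1,1]\times\X$, and there is a constant $A_0$, with the following property. For any choice of one point from each neighborhood and any $\xv\in\X$, the functional $P\mapsto P'(0,\xv)$ is a combination of the $M$ evaluations whose coefficients have $\ell_1$ norm at most $A_0$.

The space $\Pi_{p,q}$ is invariant under $(z,\yv)\mapsto(\eta z,\Xv_i+r(\yv-\Xv_i))$ for $r\in(0,1]$. Hence \eqref{eq:W} is solvable once, for some $r$, the search has met an individual in each of the sets
\[
\eta W_k\times O_k(i,r),\qquad O_k(i,r)=\Xv_i+r(O_k-\Xv_i),\qquad k=1,\dots,M.
\]
If $q=0$, the covariates play no role in \eqref{eq:W}, and we argue as for the pair rule with the windows $\eta W_k$.

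Let $q\ge1$. Taking $r=1$ shows that all $T_i$ are finite unless some set $\eta W_k\times O_k$ contains no observation. This gives the last claim. Next put $r_b=c_0(b/N)^{1/d}$, with $c_0\le1$ so small that every closed ball of radius $r_b\operatorname{diam}\X$ has probability at most $b/(4N)$. By convexity $O_k(i,r_b)\subset\X$, so this set has probability at least $c_1b/N$ for some $c_1\in(0,1]$. Let $\Omega$ be the event that, for all $i$, $k$ and $1/\eta\le b\le N$,
\begin{itemize}
\item $O_k(i,r_b)$ contains the covariates of at least $c_1b/4$ individuals, and
\item the closed ball of radius $r_b\operatorname{diam}\X$ about $\Xv_i$ contains those of at most $b$ individuals.
\end{itemize}
Chernoff's bound given $\Xv_i$ and a union bound yield $\Prob(\Omega^c)\le CN^2e^{-c/\eta}\le CN^2e^{-c(\log N)^2}$.

On $\Omega$, every individual in $O_k(i,r_b)$ has rank at most $b$. So the conditional probability of $\{T_i>b\}$ is at most $M(1-c\eta)^{c_1b/4-2}$ for $1/\eta\le b\le N$. This proves (a), which is trivial for smaller $b$. For (b), let $b'=\lceil4(b+1/\eta)/c_1\rceil$. If $b'\le N$, then $R_i(b)\le r_{b'}\operatorname{diam}\X$ on $\Omega$. Otherwise the bound $R_i(b)\le\operatorname{diam}\X$ suffices.
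\end{proof}

Let $c_*$ be half the constant $c$ of Lemma~\ref{lem2}(a), and put $\lambda_b=\eta e^{-c_*\eta b}$. Then $\sum_b\lambda_b\le C$. By Lemma~\ref{lem2}(b), on $\Omega$,
\begin{equation}\label{eq:disc}
\frac1N\sum_{i=1}^N\sum_{b=1}^N\lambda_bR_i(b)^a\le C(N\eta)^{-a/d},\qquad 0<a\le q+1 .
\end{equation}
The next lemma is the central step.

\begin{lemma}[Reflection]\label{lem3}
Fix covariates in $\Omega$ and an index $i$. For a bounded measurable function $f(z,\xv)$, let $F=\sum_ja_{ij}f(Z_j,\Xv_j)$ and $\Delta_b=\sup_{|z|\le\eta}|f(z,\Xv_{i[b]})|$. Then
\[
\EX|F|\le C\eta^{-1}\sum_b\lambda_b\Delta_b .
\]
If $f$ is even in $z$, then
\[
|\EX F|\le C\eta^{\gamma-1}\sum_b\lambda_b\Delta_b .
\]
\end{lemma}

\begin{proof}
Label the individuals by their rank in the list of $i$, and write $T=T_i$. By \eqref{eq:W},
\begin{equation}\label{eq:F}
|F|\le A\eta^{-1}\sum_bI_b\,\Ind(T\ge b)\,\Delta_b .
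\end{equation}
We have $\EX I_b\le2L\eta$. Applying Lemma~\ref{lem2}(a) given $Z_b$ proves the first bound.

Let $U_k=Z_k$ if $I_k=1$ and $U_k=\dagger$ otherwise, with the convention $-\dagger=\dagger$. The rank $T$ is a stopping time for $U=(U_1,\dots,U_N)$, and $F$ depends only on the coordinates read before stopping. Replacing $U$ by $-U$ leaves $T$ unchanged and reverses the sign of every weight. For the pair rule, this holds because $i_1$ and $i_2$ are exchanged. For the polynomial rule, a vector $a$ solves \eqref{eq:W} for $U$ if and only if $-a$ solves it for $-U$, and the solution of least norm is unique. Thus $F(-U)=-F(U)$ when $f$ is even.

By Assumption~\ref{ass2}, the laws of $U_k$ and $-U_k$ are within $L\eta^{1+\gamma}$ in total variation. We may therefore construct independent pairs $(U_k,U_k^*)$ in which $U^*_k$ has the law of $-U_k$ and differs from $U_k$ with probability at most $L\eta^{1+\gamma}$. Then $2\EX F=\EX[F(U)-F(U^*)]$. If $F(U)\ne F(U^*)$, the first index $k$ at which the two sequences differ satisfies both $k\le T(U)$ and $k\le T(U^*)$. Hence
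\[
2|\EX F|\le\sum_k\EX\Big[\Ind(U_k\ne U_k^*)\big\{|F(U)|\Ind(T(U)\ge k)+|F(U^*)|\Ind(T(U^*)\ge k)\big\}\Big].
\]
Conditioning on $(U_k,U_k^*)$ does not affect the other pairs. By \eqref{eq:F} and Lemma~\ref{lem2}(a), the conditional mean of the first term in braces is at most
\[
C\eta^{-1}\Big\{e^{-2c_*\eta k}\Delta_k+\sum_{b\ne k}\eta\, e^{-2c_*\eta\max(b,k)}\Delta_b\Big\}.
\]
The second term obeys the same bound, since $|F|$ and $T$ are invariant under reflection. Using $2\max(b,k)\ge b+k$ and summing over $k$, we obtain
\[
|\EX F|\le C\eta^{1+\gamma}\,\eta^{-1}\sum_be^{-c_*\eta b}\Delta_b=C\eta^{\gamma-1}\sum_b\lambda_b\Delta_b.\qedhere
\]
\end{proof}

Put $D_i=\sum_ja_{ij}\mu(Z_j,\Xv_j)$ and $\bar D=N^{-1}\sum_iD_i$. Then $D=n^{-1}\sum_{i\in\Scal}D_i$ and $\EX D=\EX\bar D$.

\begin{lemma}[Conditional Bias]\label{lem4}
For an admissible rule, $|\Bcal|\le CB_N$ on $\Omega$.
\end{lemma}

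\begin{proof}
Fix $i$ and write $R=\|\xv-\Xv_i\|$. We claim that for $|z|\le\eta$ there is a decomposition $\mu=P+f+g$ in which $P\in\Pi_{p,q}$, $P'(0,\Xv_i)=\mu'(0,\Xv_i)$, $f$ is even in $z$, and
\begin{equation}\label{eq:fg}
|f|\le C(R^\alpha+\eta^{s-\gamma}),\qquad |g|\le C\eta(R^\beta+\eta^{s-1}).
\end{equation}

Suppose first that $s\le p+1$. For a function $h\in\Hcal^a$ of $\xv$, let $[h]$ be its Taylor polynomial of degree $\lceil a\rceil-1$ at $\Xv_i$. Let $l_1,\dots,l_p$ be the Lagrange basis for fixed distinct nodes $u_1=0,u_2,\dots,u_p$ in $[-1,1]$. Set
\[
Q(z,\xv)=\sum_{k=1}^pl_k(z/\eta)\,[\mu'(\eta u_k,\cdot)](\xv).
\]
Interpolation reproduces the Taylor polynomial of $\mu'(\cdot,\xv)$ at $0$, whose degree is at most $p-1$. Hence $|\mu'-Q|\le C(\eta^{s-1}+R^\beta)$. Also $Q(0,\Xv_i)=\mu'(0,\Xv_i)$. The claim therefore holds with
\[
P=[\mu(0,\cdot)](\xv)+\int_0^zQ(u,\xv)\,du,\qquad f=\mu(0,\xv)-[\mu(0,\cdot)](\xv),\qquad g=\int_0^z(\mu'-Q)(u,\xv)\,du .
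\]

The remaining case is the pair rule with $2<s\le2+\gamma$. Take $P=\mu(0,\Xv_i)+z\mu'(0,\Xv_i)$ and $f=\mu(0,\xv)-\mu(0,\Xv_i)+z^2\mu''(0,\Xv_i)/2$. The bound on $f$ holds because $\eta^2\le\eta^{s-\gamma}$. The remainder
\[
g=\int_0^z\big\{\mu'(u,\xv)-\mu'(0,\Xv_i)-u\mu''(0,\Xv_i)\big\}\,du
\]
satisfies \eqref{eq:fg} by Assumption~\ref{ass3}. This proves the claim.

By \eqref{eq:W},
\begin{equation}\label{eq:Di}
D_i-\mu'(0,\Xv_i)=-\mu'(0,\Xv_i)\Ind(T_i=\infty)+\sum_ja_{ij}f(Z_j,\Xv_j)+\sum_ja_{ij}g(Z_j,\Xv_j).
\end{equation}
Apply the second bound of Lemma~\ref{lem3} to $f$ and the first bound to $g$. Averaging over $i$ and using \eqref{eq:disc} gives $|\Bcal|\le Ce^{-cN\eta}+CB_N\le CB_N$.
\end{proof}

Let $\Gcal$ be the $\sigma$-field generated by the covariates, the exposures and $\Scal$. Put $V=\sum_jw_j^2\sigma^2(Z_j,\Xv_j)$, so that $V=\E[\Ecal^2\mid\Gcal]$.

\begin{lemma}[Matching Weights]\label{lem5}
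Under Assumptions~\ref{ass1} and \ref{assS}, $\E\sum_j|w_j|^r\le Cm^{1-r}\eta^{-r}$ for $r=2,4$, and $V^{-1}=O_p(m\eta^2)$. Moreover,
\begin{equation}\label{eq:clt}
\frac{\sum_j|w_j|^{2+\nu}}{V^{1+\nu/2}}=o_p(1),\qquad \sup_t\big|\Prob(\Ecal\le tV^{1/2}\mid\Gcal)-\Phi(t)\big|=o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar K_j=I_j\sum_{i=1}^N\Ind(T_i\ge r_{ij})$, and let $K_j$ be the same sum restricted to $i\in\Scal$. Then $|w_j|\le AK_j/(n\eta)$. Work on $\Omega$ and let $l\in\{1,2,3,4\}$. Given the covariates and $Z_j$, Minkowski's inequality and Lemmas~\ref{lem1} and \ref{lem2} bound the $L^l$ norm of $\bar K_j$ by $CI_j\sum_ie^{-c\eta r_{ij}}\le CI_j/\eta$. Thus $\EX\bar K_j^l\le C\eta^{1-l}$.

Given the data, $K_j$ is hypergeometric, and its $l$th factorial moment is at most $(n\bar K_j/N)^l$. For $r\in\{1,2,4\}$ it follows that
\[
\EX\sum_jK_j^r\le CN\eta\sum_{l=1}^r\Big(\frac n{N\eta}\Big)^l\le Cn^rm^{1-r}.
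\]
Off $\Omega$ we use $\sum_j|w_j|\le A/\eta$. This proves the moment bounds.

Let $H$ be the number of nonzero $w_j$. Since $H\le\min(\sum_jI_j,\sum_jK_j)$ and $H\le N$, we have $\E H\le Cm$. When all $T_i$ are finite, \eqref{eq:W} with $P=z$ gives
\[
1=\sum_jw_jZ_j\le\eta\Big(H\sum_jw_j^2\Big)^{1/2}.
\]
So $V^{-1}\le\eta^2H/\zeta$ with probability tending to one, and $V^{-1}=O_p(m\eta^2)$.

Finally, the first ratio in \eqref{eq:clt} is at most $C(\sum_jw_j^4/V^2)^{\nu/4}=O_p(m^{-\nu/4})$. Given $\Gcal$, the $\eps_j$ are independent and centered, so the Berry--Esseen inequality completes the proof.
\end{proof}

\begin{lemma}[Fluctuation of the Conditional Mean]\label{lem6}
Under Assumptions~\ref{ass1} and \ref{assS}, $\E\Fcal^2\le C/(m\eta^2)$ whenever $\mu$ is bounded. If Assumption~\ref{ass3} also holds, then $m\eta^2\,\E\Fcal^2\to0$.
\end{lemma}

\begin{proof}
Since $|D_i|\le C/\eta$, the event $\Omega^c$ contributes $o\{1/(m\eta^2)\}$. Work on $\Omega$. We first find numbers $\omega_i$ such that, given the covariates and at most one exposure, the $L^4$ norm of $D_i$ is at most $C\omega_i/\eta$. If $\mu$ is merely bounded, take $\omega_i=1$. Under Assumption~\ref{ass3}, let $b_0=\lceil(N/\eta)^{1/2}\rceil$ and $\alpha_0=\min(\alpha,1)$. Because $\sum_ja_{ij}=0$,
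\[
|D_i|\le C\eta^{-1}\{\eta+R_i(b_0)^{\alpha_0}+\Ind(T_i>b_0)\}.
\]
So we may take $\omega_i=\eta+R_i(b_0)^{\alpha_0}+e^{-c\sqrt{N\eta}}$. These numbers are bounded and $b_0/N\to0$. By Lemma~\ref{lem1}(b), $\bar\omega^2=N^{-1}\sum_i\omega_i^2$ then tends to zero uniformly in the covariates.

Replace $Z_j$ by a conditionally independent copy $\tilde Z_j$, and mark the resulting quantities with a tilde. The event $\{T_i\ge r_{ij}\}$ does not depend on $Z_j$. Moreover, $D_i=\tilde D_i$ unless this event occurs and $\max(I_j,\tilde I_j)=1$. So $\bar D$ changes by at most
\[
\frac{\max(I_j,\tilde I_j)}N\sum_i\Ind(T_i\ge r_{ij})(|D_i|+|\tilde D_i|).
\]
Given the covariates, $Z_j$ and $\tilde Z_j$, H\"older's inequality bounds the $L^2$ norm of the $i$th summand by $Ce^{-c\eta r_{ij}}\omega_i/\eta$. The Efron--Stein inequality now gives
\[
\EX(\bar D-\EX\bar D)^2\le\frac{C}{N^2\eta}\sum_j\Big(\sum_ie^{-c\eta r_{ij}}\omega_i\Big)^2\le\frac{C\bar\omega^2}{N\eta^3}.
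\]
The last step uses the Cauchy--Schwarz inequality with the row and column sums of Lemma~\ref{lem1}. For simple random sampling,
\[
\EX(D-\bar D)^2\le\frac1{nN}\sum_i\EX D_i^2\le \frac{C\bar\omega^2}{n\eta^2}.
\]
Hence $\EX\Fcal^2\le C\bar\omega^2/(m\eta^2)$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The first three terms in \eqref{eq:dec} have mean zero. Their second moments are at most $C/(m\eta^2)$, by the boundedness of $\mu'$ and Lemmas~\ref{lem5} and \ref{lem6}. Off $\Omega$ we have $|\Bcal|\le C/\eta\le CN$, while $B_N\ge N^{-\beta/d}$. Lemmas~\ref{lem2} and \ref{lem4} therefore give $\E\Bcal^2\le CB_N^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
\begin{proof}
For a bounded measurable function $h$ on $\X$, let
\[
\Lambda h=\frac1N\sum_i\sum_b\lambda_b|h(\Xv_{i[b]})-h(\Xv_i)| .
\]
This functional is subadditive. By the row and column sums of Lemma~\ref{lem1}, $\Lambda h\le CN^{-1}\sum_j|h(\Xv_j)|$. By \eqref{eq:disc}, $\E\Lambda h\to0$ for Lipschitz $h$. Lipschitz functions are dense in $L^1$ of the covariate distribution, so $\E\Lambda h\to0$ for every bounded measurable $h$.

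Use \eqref{eq:Di} with $P=\mu(0,\Xv_i)+z\mu'(0,\Xv_i)$ and $f=\mu(0,\xv)-\mu(0,\Xv_i)$. The remainder satisfies $|g|\le\eta|\mu'(0,\xv)-\mu'(0,\Xv_i)|+C\eta^2$. Lemma~\ref{lem3} with $\gamma=1$ gives
\[
|\Bcal|\le C\{\Lambda\mu(0,\cdot)+\Lambda\mu'(0,\cdot)+\eta+e^{-cN\eta}\}=o_p(1).
\]
If $N\eta^3\to\infty$, the other terms of \eqref{eq:dec} are $o_p(1)$ by the law of large numbers and Lemmas~\ref{lem5} and \ref{lem6}.

Conversely, suppose that $N\eta^3$ is bounded along a subsequence. Then $V^{-1}=O_p(1)$ along it. Since $\hat\delta-\delta-\Ecal$ is $\Gcal$-measurable, \eqref{eq:clt} gives $\Prob(|\hat\delta-\delta|\le t)\le\E\min(1,tV^{-1/2})+o(1)$. For small $t>0$ this is eventually below $1/2$ along the subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}
\begin{proof}
We first show that $\hat V/V\xrightarrow{p}1$. On vectors indexed by $\{j:w_j\ne0\}$, use the norm $\|y\|_w^2=\sum_jw_j^2y_j^2$. Let $\mathsf P$ be the orthogonal projection onto the vectors that are constant on each grid cell. There are $G\le Cm^{1/2}$ cells. Writing $\mu_j=\mu(Z_j,\Xv_j)$, we have $\hat V^{1/2}=\|Y-\mathsf PY\|_w$ and hence
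\[
\big|\hat V^{1/2}-\|\eps\|_w\big|\le\|\mu-\mathsf P\mu\|_w+\|\mathsf P\eps\|_w .
\]
Within a cell and the caliper, $\mu$ varies by at most $C(\eta+m^{-\min(\alpha,1)/(2d)})$. The first term is therefore $o(V^{1/2})$. For the second,
\[
\E[\|\mathsf P\eps\|_w^2\mid\Gcal]\le C\sum_{\text{cells}}\frac{\sum_{j\in\text{cell}}w_j^4}{\sum_{j\in\text{cell}}w_j^2}
\le C\sum_{\text{cells}}\Big(\sum_{j\in\text{cell}}w_j^4\Big)^{1/2}\le C\Big(G\sum_jw_j^4\Big)^{1/2},
\]
where cells of total weight zero are omitted. By Lemma~\ref{lem5}, this is $V\cdot O_p(m^{-1/4})$. Finally, the von Bahr--Esseen inequality gives
\[
\E\Big[\big|\|\eps\|_w^2-V\big|^{1+\nu/2}\,\Big|\,\Gcal\Big]\le C\sum_j|w_j|^{2+\nu},
\]
so $\|\eps\|_w^2/V\xrightarrow{p}1$ by \eqref{eq:clt}. Thus $\hat V/V\xrightarrow{p}1$, and the order of $\hat V$ follows from Lemma~\ref{lem5}.

By \eqref{eq:dec}, Lemmas~\ref{lem5} and \ref{lem6}, and $\bar\delta-\delta=O_p(N^{-1/2})$,
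\begin{equation}\label{eq:rep}
V^{-1/2}(\hat\delta-\delta)=V^{-1/2}\Ecal+V^{-1/2}\Bcal+o_p(1).
\end{equation}
So far \eqref{eq:cond} has not been used. Under \eqref{eq:cond}, Lemma~\ref{lem4} gives $V^{-1/2}\Bcal=o_p(1)$, and \eqref{eq:clt} completes the proof.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor1} and \ref{cor2}}
\begin{proof}[Proof of Corollary~\ref{cor1}]
For $n=N$, condition \eqref{eq:cond} says that the three quantities
\[
N\eta^{2s+1},\qquad (N\eta)^{1-2\beta/d}\eta^2,\qquad (N\eta)^{1-2\alpha/d}\eta^{2\gamma}
\]
tend to zero. For $\eta=N^{-\tau}$ this means
\[
\tau>\frac1{2s+1},\qquad (d-2\beta)(1-\tau)<2d\tau,\qquad (d-2\alpha)(1-\tau)<2\gamma d\tau .
\]
For $\gamma=1$ these inequalities hold in the stated range. For general $\gamma$, \eqref{eq:thr} makes all three strict at $\tau=1/3$, so they hold for slightly smaller $\tau$. If \eqref{eq:thr} fails, then $1-2\alpha/d\ge\gamma$. The third quantity is then at least $(N\eta^3)^\gamma$, which does not tend to zero.
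\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Here $N\eta=\eta^{-\Theta}$. Each term of \eqref{eq:BN} is thus at most $\eta^{s-1}=\rho_N$, and so is $(N\eta^3)^{-1/2}$. Theorem~\ref{thm1} gives (a). In (b) we eventually have $m=n$, and $m\eta^2\rho_N^2\sim t_N^{-2}$. So Theorem~\ref{thm3} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm4}}\hfill\break
In this subsection and the next, $\Xv_i$ is uniform on $[0,1]^d$, the exposure lies in $[-1,1]$, and $c_0>0$ is a small constant. Fix a smooth even function $\phi$ supported in $[-1,1]$, with $|\phi|\le1$, $\int\phi=0$, and $\phi=1$ on $[-1/4,1/4]$.

\begin{proof}
Let the errors $\eps_i$ be standard normal and independent of $(Z_i,\Xv_i)$. Put $\ell=1/\lceil(N\eta)^{1/d}\rceil$ and $\psi(\xv)=\psi_0(x_1/\ell)$. Here $\psi_0:\R\to[0,1]$ is Lipschitz with period one, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,3/4]$. Then $c_0\ell^a\psi\in\Hcal^a$ for $a\le1$. Let $\Gamma=\{\psi=1\}$. We use scores of the form
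\[
e(z,\xv)=\tfrac12\{1+v(z)\Ind(\xv\in\Gamma)\},
\]
where $|v|\le1/2$, $\int_{-1}^1v=0$, and $v$ is constant on each of the two windows. Given the covariates and the window memberships, $Z_{i_1}$ and $Z_{i_2}$ are then independent and uniform on their windows. The probability that some window is empty is $O(e^{-cN\eta})$, which is $o(\eta)$ because $N\eta^3\to\infty$. By exchangeability, $\E\hat\delta=\E D_i$.

\emph{Step 1: a monotonicity bound.} Let $\pi=(1-\kappa)\eta/2$. Select each individual $j$ independently with probability $\pi\{1+u\Ind(\Xv_j\in\Gamma)\}$. Let $\Psi(u)$ be the expected value of $\psi$ at the selected covariate nearest to $\Xv_i$, counting zero if no one is selected. This describes the match in a window on which $v=u$. We claim that
\begin{equation}\label{eq:Psi}
\Psi(u)-\Psi(0)\ge cu,\qquad 0\le u\le1/2 .
\end{equation}
Couple the two selections so that the selection at level $u$ consists of that at level $0$ together with some extra individuals in $\Gamma$. Since $\psi$ is maximal on $\Gamma$, the extra individuals cannot decrease the matched value of $\psi$.

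Condition on $\Xv_i$. In the grid of mesh $\ell$, let $Q$ be the cube containing $\Xv_i$. Let $Q'$ be a cube whose points are all at distance between $2\sqrt d\,\ell$ and $C_1\ell$ from $\Xv_i$, where $C_1$ depends only on $d$. Consider the event that
\begin{itemize}
\item $i$ is not selected at either level;
\item exactly one individual selected at level $0$ lies within $C_1\ell$ of $\Xv_i$, and it lies in $Q'\cap\{\psi=0\}$;
\item exactly one extra individual lies in $Q$.
\end{itemize}
On this event the matched value rises from $0$ to $1$. Its multinomial probability is at least
\[
\tfrac12(N-1)(N-2)\,\frac{\pi\ell^d}4\,\frac{u\pi\ell^d}4\,(1-C\pi\ell^d)^{N-3}\ge cu,
\]
since $N\pi\ell^d$ is bounded above and away from zero. This proves \eqref{eq:Psi}.

\emph{Step 2: the three terms of $B_N$.} First take $v=0$ and $\mu=c_0\operatorname{sgn}(z)|z|^s$. Then $\delta=0$, and $D_i\ge c_0(\kappa\eta)^{s-1}$ whenever $T_i<\infty$. The bias is at least $c\eta^{s-1}$.

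Next take $\mu=c_0z\ell^\beta\psi(\xv)$ and $v=u\phi$ with $u\in\{0,1/2\}$. The ratio $Z_{i_2}/(Z_{i_2}-Z_{i_1})$ has conditional mean $1/2$, so $\E D_i=c_0\ell^\beta\{\Psi(u)+o(1)\}$. The value of $\delta$ does not depend on $u$. By \eqref{eq:Psi}, one of the two distributions has absolute bias at least $c\ell^\beta$.

Finally take $\mu=c_0\ell^\alpha\psi(\xv)$, so that $\delta=0$. Let $v(z)=c_0\eta^\gamma v_0(z/\eta)$, where $v_0$ is smooth, is supported in $[0,3]$, has integral zero, and equals $1$ on $[\kappa,1]$. This $v$ is $\gamma$-H\"older uniformly in $\eta$. Since $Z_{i_2}-Z_{i_1}\le2\eta$,
\[
\E D_i\ge\frac{c_0\ell^\alpha}{2\eta}\{\Psi(c_0\eta^\gamma)-\Psi(0)-o(\eta)\}\ge c\eta^{\gamma-1}\ell^\alpha .
\]
All these distributions belong to $\Mcal$ when $c_0$ is small. For each large $N$, one of them has absolute bias at least $cB_N$.

\emph{Step 3: coverage.} Sufficiency of \eqref{eq:cond} is Theorem~\ref{thm3}. Suppose instead that $m\eta^2B_N^2\ge c$ along a subsequence, and take the distributions found in Step 2. Then $|\E\Bcal|\ge cB_N$, and $|\Bcal|\le CB_N$ by Lemma~\ref{lem4}. Also $\E V\le C/(m\eta^2)$. Hence $\Prob(|\Bcal|\ge c'V^{1/2})\ge c'$ for some $c'>0$. By \eqref{eq:clt}, \eqref{eq:rep} and $\hat V/V\xrightarrow{p}1$, the interval $\hat\delta\pm t\hat V^{1/2}$ has coverage
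\[
\E\big[\Phi(t-V^{-1/2}\Bcal)-\Phi(-t-V^{-1/2}\Bcal)\big]+o(1).
\]
The function $y\mapsto\Phi(t-y)-\Phi(-t-y)$ is strictly decreasing in $|y|$. Along the subsequence, the coverage therefore stays below the nominal level by a fixed amount.
\end{proof}

\subsection{Proof of Theorem~\ref{thm5}}
\begin{proof}
Let $Y_i\in\{-1,1\}$ have conditional mean $\mu$ with $|\mu|\le1/2$, so that Assumption~\ref{assS} holds. Let $\chi$ be a smooth odd function supported in $[-1/4,1/4]$ with $\chi'(0)=1$.

For the first bound, take $e=1/2$ and $h=N^{-1/(2s+1)}$. Compare $\mu=0$ with $\mu=c_0h^s\chi(z/h)$. The Kullback--Leibler divergence between the two sample laws is at most $Cc_0^2Nh^{2s+1}=Cc_0^2$. The two values of $\delta$ differ by $c_0h^{s-1}$. Le Cam's two-point inequality gives the bound.

For the second bound, let $J=\lceil\sqrt{\log N}\rceil$. For an integer $k\geq 1$ put $\ell=1/k$ and $h=\ell^{\beta/(s-1)}$. Choose the smallest $k$ for which $Nh\ell^d\le e^{-2J}$. Then
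\begin{equation}\label{eq:ell}
\ell^\beta\ge cN^{-\frac{s-1}{1+d(s-1)/\beta}}e^{-CJ},\qquad N^{c}\le\ell^{-d}\le CNe^{2J}.
\end{equation}
Partition $[0,1]^d$ into $\ell^{-d}$ cubes $Q_j=\xv_j+\ell[0,1]^d$. Let $\psi$ now be a smooth function with compact support in $(0,1)^d$ and integral one, and put $\psi_j(\xv)=\psi((\xv-\xv_j)/\ell)$. For parameters $\theta_j\in[0,1/2]$ and $\xv\in Q_j$, define
\[
e(z,\xv)=\tfrac12\{1+\theta_j\phi(z/h)\},\qquad \mu(z,\xv)=\frac{c_0\ell^\beta h\,\chi(z/h)\psi_j(\xv)}{1+\theta_j}.
\]
The GPS is even in $z$ and lies in $[1/4,3/4]$. We have $\mu(0,\cdot)=0$, and the other parts of Assumption~\ref{ass3} hold because $\ell^\beta=h^{s-1}$. So these distributions belong to $\Mcal$, and
\[
\delta=c_0\ell^{\beta+d}\sum_j(1+\theta_j)^{-1}.
\]
Since $\phi=1$ on the support of $\chi$, the density of $(Y_i,Z_i,\Xv_i)$ for $\xv\in Q_j$ is
\[
\tfrac14\{1+\theta_j\phi(z/h)+y\,c_0\ell^\beta h\,\chi(z/h)\psi_j(\xv)\}.
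\]
It is affine in $\theta_j$, and it depends on $\theta_j$ only in the region $[-h,h]\times Q_j$. This region has probability $h\ell^d$ for every value of $\theta_j$.

Let $u_r=r/(2J)$ for $0\le r\le J$. Let $\varpi_0$ put mass $2^{1-J}\binom Jr$ at $u_r$ for even $r$, and let $\varpi_1$ do the same for odd $r$. A $J$th finite difference annihilates polynomials of degree less than $J$, so these two probability measures have equal moments of order less than $J$. On the other hand, the identity $\sum_r(-1)^r\binom Jr(x+r)^{-1}=J!/\{x(x+1)\cdots(x+J)\}$ with $x=2J$ gives
\[
\int\frac{d(\varpi_0-\varpi_1)(\theta)}{1+\theta}=\frac{2^{1-J}J!\,(2J)^{-J}}{\prod_{r=1}^J(1+u_r)}\ge(6e)^{-J}.
\]

Draw the $\theta_j$ independently, either all from $\varpi_0$ or all from $\varpi_1$. The likelihood is a product over $j$ of polynomials in $\theta_j$. The degree of the $j$th factor is at most the number of observations in $[-h,h]\times Q_j$. The two mixture densities therefore coincide on the event that every such region holds fewer than $J$ observations. By \eqref{eq:ell}, the total variation distance between the mixtures is at most
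\[
\ell^{-d}(Nh\ell^d)^J\le CNe^{2J-2J^2}\to0 .
\]

The two prior means of $\delta$ differ by at least $g_N=c_0\ell^\beta(6e)^{-J}$. The prior standard deviations are at most $c_0\ell^{\beta+d/2}=o(g_N)$. Given an estimator $\tilde\delta$, consider the test that selects the prior whose mean is nearer to $\tilde\delta$. Its two error probabilities sum to at least $1-o(1)$. Hence, under one of the priors, $|\tilde\delta-\delta|\ge g_N/4$ with probability at least $1/2-o(1)$. Together with \eqref{eq:ell}, this proves the second bound.

The same argument with $h=1$ uses scores that are uniformly smooth in $z$. It gives the bound $N^{-\beta/d}e^{-C\sqrt{\log N}}$ quoted in Section~\ref{sec5}.
\end{proof}

\end{document}
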